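# The Smallest Lipschitz Constant of Any Self-Attention Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bounds for self-attention are used to make Transformers certifiably robust or invertible. Existing bounds treat one formula for the attention weights at a time. In this paper, we optimise over all formulas. We consider every rule that assigns real weights to $N$ keys in $\mathbb R^d$, treats equal keys alike, and retrieves keys to within unit error. For bounded values, we prove that the smallest Lipschitz constant with respect to the keys is $\Theta(\sqrt{\min\{d,\log N\}})$ in the Euclidean norm, $\Theta(\log N)$ in the maximum norm, and $\Theta(p+\sqrt{pd})$ in the $p$-norm for long sequences. One mechanism attains all these rates: L2 self-attention averaged over Gaussian noise in the queries. A second, based on a matrix square root, attains the Euclidean rate in closed form. In the unbounded setting of Kim, Papamakarios and Mnih, whose Euclidean bound is $O(\sqrt N\log N)$, the first mechanism has Lipschitz constant within 3 of $2\sqrt{(\log N)/\pi}$ in every dimension. As an application, we obtain residual attention blocks that are invertible at all sequence lengths.

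## 1 Introduction

The Lipschitz constant of a layer limits how far its output can move when its input is perturbed. A small constant gives robustness certificates, and a constant below one makes a residual block invertible (Behrmann et al., 2019). Self-attention is hard to fit into this framework, because its purpose is to react to differences between keys.

Kim et al. (2021) showed that dot-product self-attention has no finite Lipschitz constant. They introduced L2 self-attention with tied queries and keys, and bounded its constant by $O(\log N)$ in the $\infty$-norm and $O(\sqrt N\log N)$ in the 2-norm, where $N$ is the sequence length. They proposed bounded inputs and other kernels as directions for further study.

Both directions have since been pursued. Vuckovic et al. (2020) obtained Wasserstein bounds. Castin et al. (2024) showed that on bounded inputs the constant of dot-product attention grows like $\sqrt N$ over an exponentially long range of lengths. Other works normalise the scores or the inputs (Dasoulas et al., 2021; Qi et al., 2023; Newhouse et al., 2025), restrict to compact domains (Furuya et al., 2026), or apply Sinkhorn normalisation (Sander et al., 2022) to bounded scores (Pethick, 2026).

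Each of these results concerns a particular design. They leave open the underlying question: *how small can the Lipschitz constant of a working attention layer be, and which layer achieves it?* Our contributions are as follows:

- We prove lower bounds for every content-based mechanism, whatever its scores, normalisation or computational cost. They allow negative weights and hold already on bounded inputs.
- We formulate *smoothed L2 self-attention*, which matches these bounds in the 2-norm, in the $\infty$-norm, and in every $p$-norm for long sequences.
- We formulate *square-root self-attention*, a closed-form mechanism that is optimal in the 2-norm.
- For unbounded values equal to the keys, the setting of Kim et al., we find the Euclidean constant of smoothed attention up to an additive 3.
- We give multihead bounds and invertible residual blocks that do not depend on $N$.

## 2 Lipschitz Constant and Retrieval Error of an Attention Mechanism

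We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. For a matrix $X$ with rows $x_1,\dots,x_N$, let
$$\|X\|_p=\Big(\frac1N\sum_i|x_i|^p\Big)^{1/p},\qquad \|X\|_\infty=\max_i|x_i|.$$
The factor $1/N$ does not affect Lipschitz constants. Logarithms are natural, and $\asymp$ means equality up to universal constant factors. Each $x_i$ serves as both key and query.

**Definition 2.1.** An *attention mechanism* is a map $S:\mathbb R^{N\times d}\to\mathbb R^{N\times N}$ such that columns $j$ and $k$ of $S(X)$ are equal whenever $x_j=x_k$. Its output on keys $X$ and values $V$ is $S(X)V$.

The definition covers unmasked softmax attention with any score function, sparse and Sinkhorn normalisations, linear attention, kernel ridge regression, and linear combinations of these.

**Definition 2.2.** The *Lipschitz constant* $L_p(S)$ is the smallest $L$ such that
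$$\|S(X)V-S(X')V\|_p\le L\,\|X-X'\|_p \tag{1}$$
for all $X,X'$ and all $V$ whose rows, of any dimension, satisfy $|v_j|\le1$. The *retrieval error* $R_p(S)$ is the smallest $R$ such that, for all $X$,
$$\|S(X)X-X\|_p\le R. \tag{2}$$

Values that vary freely must be bounded, since otherwise only a constant $S$ satisfies (1). Section 3.4 treats unbounded values that equal the keys.

Condition (2) is a weak way of asking that attention finds matching keys: when every value is a copy of its key, the output should be close to the query. Some such condition is needed, because uniform averaging has $L_p=0$.

Replacing $S(X)$ by $S(\lambda X)$, which changes the temperature, multiplies $L_p$ by $\lambda$ and divides $R_p$ by $\lambda$. The smallest Lipschitz constant at unit retrieval error is therefore
$$\Lambda_p(N,d)=\inf_S L_p(S)R_p(S),$$
where the infimum is over mechanisms for which both factors are finite. Our main result is the following.

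**Theorem 2.1.** *There are universal constants $c,C>0$ such that for all $N\ge3$, $d\ge1$ and $p\in[1,\infty]$, with $q=\min\{p,\log N\}$,*
$$c\Big(q+\sqrt{q\min\Big\{d,\frac{\log N}{\log 3q}\Big\}}\Big)\le\Lambda_p(N,d)\le C\Big(q+\sqrt{q\min\{d,\log N\}}\Big).$$
*In particular,*
$$\Lambda_2\asymp\sqrt{\min\{d,\log N\}},\qquad \Lambda_\infty\asymp\log N,$$
*and $\Lambda_p\asymp p+\sqrt{pd}$ whenever $\log N\ge p+d\log 3p$.*

Thus a constant independent of the sequence length is achievable exactly when $p<\infty$. We prove the lower bound in Section 3.1 and the upper bound in Section 3.2.

## 3 Optimal Lipschitz Constant of Self-Attention

### 3.1 A lower bound for *every* mechanism

**Theorem 3.1.** *Let $R>0$, and let $S$ satisfy (1) and (2) for all keys in the ball of radius $8R$ about the origin. Let $n,m,b$ be positive integers.*

*(a) If $n\le p$ and $2^n\le N$, then $LR\ge n/32$.*

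*(b) If $m\le p$, $mb\le d$ and $4m^2(2m+1)^{mb}\le N$, then $LR\ge m\sqrt b/128$.*

*Summary of Proof.* We choose values $\pm1$ whose average at each key is a linear function of that key. By (2), attention must approximately output this function. A small displacement of the keys makes every average zero, which forces the output to vanish.

*Proof.* We prove (a) here and (b) in Appendix A.

For scalar values, say that $(X,V)$ has *slope* $w\in\mathbb R^d$ if, for every key $x$ that occurs, the tokens with key $x$ have average value $\langle w,x\rangle$. In that case $V-Xw$ sums to zero over each group of equal keys, so Definition 2.1 gives
$$S(X)V=S(X)Xw.$$

Our constructions use some number $N_0\le N$ of tokens. To reach length $N$, repeat each token $\lfloor N/N_0\rfloor$ times. Fill the remaining positions with padding tokens that have key $0$ and value $0$ and are never moved. This preserves slopes.

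Let $\|\cdot\|_*$ be the normalised $p$-norm over the non-padding tokens, which make up at least half of the sequence. If $(X,V)$ has slope $w$ and $(X',V)$ has slope $0$, then (1) and (2) imply
$$\|S(X)Xw\|_*\le L\|X-X'\|_*,\qquad \|S(X)X-X\|_*\le2R. \tag{3}$$

For (a), let $h=8R/n$ and index the tokens by $\omega\in\{-1,1\}^n$. Set
$$v_\omega=\omega_1,\qquad x_\omega=h(\omega_1+\dots+\omega_n)e_1,\qquad x'_\omega=h(\omega_2+\dots+\omega_n)e_1.$$
All keys lie in the required ball, and $\|X-X'\|_*=h$.

By symmetry, the average of $\omega_1$ given $\sum_t\omega_t$ is $\frac1n\sum_t\omega_t$. Hence $(X,V)$ has slope $w=e_1/(hn)$. Since $x'_\omega$ does not depend on $\omega_1$, the pair $(X',V)$ has slope $0$.

A fraction $2^{-n}$ of the tokens satisfy $\langle w,x_\omega\rangle=1$, so $\|Xw\|_*\ge2^{-n/p}\ge1/2$. By (3),
$$\frac12\le\|Xw\|_*\le Lh+2R|w|=\frac{8LR}{n}+\frac14 .$$
This proves (a). ∎

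*Proof of the lower bound in Theorem 2.1.* Part (a) with $n=\lfloor q\rfloor$ gives $LR\ge q/64$.

Let $m=\lfloor q\rfloor$ and $d_*=\min\{d,\log N/(3\log3q)\}$. If $d_*<m$, then $\sqrt{qd_*}\le q$ and we are done. Otherwise take $b=\lfloor d_*/m\rfloor$. Then
$$4m^2(2m+1)^{mb}\le(3q)^{3mb}\le N.$$
Since $m\ge q/2$ and $mb\ge d_*/2$, part (b) gives $LR\ge\sqrt{qd_*}/256$. ∎

*High-level intuition for proof.* Give the points of a Gaussian cloud random values $\pm1$, and shift each point by $\delta$ times its value. The cloud hardly changes, but the average value at position $x$ moves from $0$ to about $\delta x$. In the tails, this is much larger than the shift. The binomial coupling above is a discrete version of this effect, familiar from Stein's method (Stein, 1986). The $\sqrt d$ rate for fixed $p$ has a geometric precedent in random partitions of Euclidean space (Charikar et al., 1998; Lee and Naor, 2005).

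The result has three implications.

1. *Bounding the inputs does not help.* Every mechanism with retrieval error at most $1/8$ on the unit ball has constant $\Omega(\log N)$ there for $p=\infty$. For softmax, the need to scale logits by $\log N$ is well known (Chiang and Cholak, 2022). No other normalisation avoids this cost.

2. *Depth does not remove the logarithm.* The proof of (a) applies to any map $F(X,V)$ that is $L$-Lipschitz in $X$ and satisfies $\|F(X,V)-Xw\|_p\le R|w|$ on inputs of slope $w$. It therefore covers entire networks that solve this in-context regression task.

3. *L2 self-attention is optimal for $p=\infty$.* For $P_{ij}\propto e^{-|x_i-x_j|^2/2}$ and $N\ge3$, Kim et al. (2021, Appendix F) prove $\sum_jP_{ij}|x_i-x_j|^2\le2\log N$. A perturbation of unit $\infty$-norm changes logit $j$ at rate at most $2|x_i-x_j|$. The $\ell_1$ norm of the derivative of a softmax row is at most the standard deviation of these rates under that row. Hence $L_\infty R_\infty\le4\log N$.

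### 3.2 Smoothed L2 self-attention: an optimal formulation

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and put
$$\varphi_j(z)=\varphi(z-x_j),\qquad \rho=\sum_j\varphi_j,\qquad P_j=\frac{\varphi_j}{\rho},\qquad \mu=\sum_jP_jx_j.$$
Thus $P_j(z)$ is the softmax of the logits $-|z-x_j|^2/2$, and L2 self-attention uses the weights $P_j(x_i)$. We define *smoothed L2 self-attention* by
$$S_{ij}=\mathbb E\,P_j(x_i+G)=\int\frac{\varphi_i\varphi_j}{\rho},\qquad G\sim\mathcal N(0,I_d). \tag{4}$$
The noise variance matches the softmax temperature. This makes $S$ symmetric, and hence doubly stochastic.

The ingredients of (4) are known. Gaussian averaging underlies randomised smoothing (Cohen et al., 2019), although here only the queries are perturbed. Coifman and Hirn (2013) build doubly stochastic kernels of this form. Smoothed Gaussian mixture scores appear in particle methods (Carrillo et al., 2019) and diffusion models (Scarvelis et al., 2023). Huang and Raza (2026) route attention through a finite learned mixture and prove local Lipschitz bounds. What we add are the global bounds below and their optimality.

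**Theorem 3.2.** *For $N\ge3$ and $q=\min\{p,\log N\}$, smoothed L2 self-attention satisfies*
$$L_p\le3e\sqrt q,\qquad R_p\le\min\{2e\sqrt{d+q},\ \sqrt{8\log N}\}.$$
*For every $N$, it also satisfies*
$$L_2\le\sqrt2,\qquad R_2^2\le\frac1N\sum_{i,j}S_{ij}|x_i-x_j|^2\le\min\{2d,\ 8\log N\}. \tag{5}$$

Multiplying the first two bounds gives the upper bound in Theorem 2.1.

*Proof.* Draw $I$ uniformly from $\{1,\dots,N\}$, set $Z=x_I+G$, and draw $I'$ with probabilities $P_j(Z)$. The joint density of $(I,I',Z)$ is $\rho P_iP_j/N$. So $I$ and $I'$ are independent and identically distributed given $Z$, and
$$S_{ij}=\Pr(I'=j\mid I=i).$$
In particular, $G'=Z-x_{I'}$ is a standard Gaussian independent of $I'$.

We use two moment bounds. First, for any random vector $\xi$,
$$\big\|\big(\mathbb E[\xi\mid I=i]\big)_i\big\|_p\le e\,\|\xi\|_{L^q}. \tag{6}$$
If $q=p$, this is Jensen's inequality. If $q=\log N$, we first use $\|\cdot\|_p\le\|\cdot\|_\infty\le N^{1/q}\|\cdot\|_q$.

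Second, $\|G\|_{L^q}\le\sqrt{d+q-1}$ for $q\ge1$. For $q\le2$ this follows from $\mathbb E|G|^2=d$. For $q>2$ it follows from $\mathbb E|G|^q=(d+q-2)\mathbb E|G|^{q-2}$ and Jensen's inequality.

*Lipschitz constant.* Perturb $X$ in a direction $U$ with rows $u_j$, and set
$$s_j(z)=\langle u_j,z-x_j\rangle,\qquad \bar s=\sum_jP_js_j.$$
Then $\partial_U\log\varphi_j=s_j$ and $\partial_U\log\rho=\bar s$. The integrand of (4) has derivative $\varphi_iP_j(s_i+s_j-\bar s)$. This is dominated, locally uniformly in $X$, by a Gaussian times a polynomial, so
$$\partial_U(SV)_i=\mathbb E\big[(s_I+s_{I'}-\bar s)(Z)\,v_{I'}\mid I=i\big]. \tag{7}$$

Now $s_I(Z)=\langle u_I,G\rangle$ has $L^q$ norm at most $\sqrt q\,\|U\|_q\le\sqrt q\,\|U\|_p$. The variable $s_{I'}(Z)$ has the same law, and $\bar s(Z)$ is its conditional expectation given $Z$. Therefore (6) and (7) give
$$\|\partial_U(SV)\|_p\le3e\sqrt q\,\|U\|_p.$$
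For $p=2$, conditional independence gives the sharper estimate
$$\|\partial_U(SV)\|_2^2\le\mathbb E(s_I+s_{I'}-\bar s)^2=2\,\mathbb Es_I^2-\mathbb E\bar s^2\le2\|U\|_2^2.$$
Integrating along the segment from $X$ to $X'$ proves both Lipschitz bounds.

*Retrieval error.* Row $i$ of $SX-X$ is $\mathbb E[x_{I'}-x_I\mid I=i]$, and $x_{I'}-x_I=G-G'$. Thus (6) gives $R_p\le2e\sqrt{d+q}$.

Since $\rho\ge\sqrt{\varphi_i\varphi_j}$, we also have
$$S_{ij}\le\int\sqrt{\varphi_i\varphi_j}=e^{-|x_i-x_j|^2/8}.$$
By Jensen's inequality, every row satisfies
$$\sum_jS_{ij}|x_i-x_j|^2\le8\log\sum_jS_{ij}e^{|x_i-x_j|^2/8}\le8\log N. \tag{8}$$
This gives $R_p\le\sqrt{8\log N}$.

Finally, $\mu(Z)=\mathbb E[x_I\mid Z]$ minimises the mean squared error among functions of $Z$. Hence
$$\mathbb E|x_I-x_{I'}|^2=2\,\mathbb E|x_I-\mu(Z)|^2\le2\,\mathbb E|x_I-Z|^2=2d. \tag{9}$$
Together, (8) and (9) prove the rest of (5). ∎

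The proof bounds the average distance to the attended keys, which is stronger than (2). Theorem 2.1 is therefore unchanged if we require nonnegative, doubly stochastic weights that are local in this stronger sense.

Each draw of $G$ costs one ordinary L2 attention call. Averaging $T$ draws gives root mean square error at most $T^{-1/2}$ per token, whatever $N$ and $d$ are. As in randomised smoothing, the Lipschitz bound concerns the exact expectation.

### 3.3 Square-root self-attention: an optimal formulation in closed form

For $p=2$ we can avoid the integral. Form the matrix of exponentiated L2 scores, take its positive semi-definite square root, and square each entry:
$$\Gamma_{ij}=e^{-|x_i-x_j|^2/8},\qquad B=\Gamma^{1/2},\qquad S_{ij}=B_{ij}^2. \tag{10}$$
We call this *square-root self-attention*. It is doubly stochastic because $B$ is symmetric and $\sum_jB_{ij}^2=\Gamma_{ii}=1$. If $x_j=x_k$, then $e_j-e_k\in\ker\Gamma=\ker B$, so Definition 2.1 holds.

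The weights in (10) are the outcome probabilities of the "pretty good measurement" of quantum information (Hausladen and Wootters, 1994). Born et al. (2025) use different quantum constructions to obtain doubly stochastic attention.

**Theorem 3.3.** *Square-root self-attention satisfies (5) for all $N$ and $d$. Hence it attains $\Lambda_2(N,d)$ up to a universal factor for $N\ge 3$.*

*Proof.* See Appendix B, which derives both bounds from an inequality of Araki and Yamagami (1981). ∎

### 3.4 Unbounded values

Kim et al. (2021) study heads whose values are linear functions of the keys. These reduce to the map $f(X)=S(X)X$ on all of $\mathbb R^{N\times d}$. Write $\mathrm{Lip}_2(f)$ for its usual Euclidean Lipschitz constant, which does not depend on the temperature.

**Theorem 3.4.** *For smoothed L2 self-attention and all $N,d\ge1$,*
$$\Big|\,\mathrm{Lip}_2(f)-2\sqrt{\frac{\log N}{\pi}}\,\Big|\le3.$$
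*Moreover, the Jacobian of $f$ is everywhere symmetric and positive semi-definite.*

*Proof.* See Appendix C. Appendix D extends the Euclidean bounds for smoothed attention to causal masking. ∎

For a million tokens, Theorem 3.4 gives a constant below 7.2. The corresponding bound of Kim et al. for L2 self-attention exceeds 42,000.

## 4 Application: Invertible Self-Attention

### 4.1 Contractive blocks at every length

Let $S$ be either (4) or (10), and let $\Pi$ project each row onto the unit ball. Consider the multihead layer
$$F(X)=\big[S(XW^Q_1)\Pi(XW^V_1),\ \dots,\ S(XW^Q_H)\Pi(XW^V_H)\big]W^O.$$
Write $W^Q=[W^Q_1,\dots,W^Q_H]$ and $W^V=[W^V_1,\dots,W^V_H]$.

**Corollary 4.1.** *On unbounded inputs of any length and width,*
$$\mathrm{Lip}_2(F)\le\big(\sqrt2\,\|W^Q\|_{\rm op}+\|W^V\|_{\rm op}\big)\|W^O\|_{\rm op}.$$
*If the right-hand side is below one, then $X\mapsto X+F(X)$ is invertible for every $N$.*

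*Proof.* The map $\Pi$ is 1-Lipschitz, and a doubly stochastic matrix has spectral norm one. By (5), an input change $\Delta$ changes head $h$ by at most $\sqrt2\|\Delta W^Q_h\|_F+\|\Delta W^V_h\|_F$. Minkowski's inequality over the heads gives the bound. For invertibility, apply Banach's fixed point theorem to $X\mapsto Y-F(X)$. ∎

Separate queries and keys can also be used. Stack them into $2N$ rows, give the queries value zero, and read the output at the queries. The bound $L_2\le\sqrt2$ applies to the stacked matrix. A query that equals one key and is far from all other rows then receives about half of that key's value.

### 4.2 Invertibility without normalising the weights

Kim et al. observed that dividing attention by its Lipschitz bound reduces performance. Theorem 3.4 removes the need for this division when the output weights are tied to the keys. The argument is the monotonicity principle of convex potential flows (Huang et al., 2021).

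**Corollary 4.2.** *Let $f$ be as in Theorem 3.4. For arbitrary matrices $W_h$, the block*
$$g(X)=X+\sum_hf(XW_h)W_h^\top$$
*is a bijection with a 1-Lipschitz inverse, for every $N$.*

*Proof.* The Jacobian of $g$ is symmetric with eigenvalues in $[1,1+\kappa]$, where $\kappa=\mathrm{Lip}_2(f)\|\sum_hW_hW_h^\top\|_{\rm op}$. For each $Y$, the map
$$X\mapsto X-\frac{g(X)-Y}{1+\kappa}$$
is therefore a contraction with factor $\kappa/(1+\kappa)$. Its unique fixed point is the unique solution of $g(X)=Y$. Finally, $\langle g(X)-g(X'),X-X'\rangle\ge\|X-X'\|_F^2$, so the inverse is 1-Lipschitz. ∎

## 5 Conclusion and Discussion

We have determined the smallest Lipschitz constant of self-attention at a given retrieval error, up to universal factors, in the Euclidean and maximum norms. In the maximum norm, logarithmic growth with the sequence length is unavoidable. In the Euclidean norm, the optimum is $\Theta(\sqrt{\min\{d,\log N\}})$, and two explicit modifications of L2 self-attention attain it.

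Three questions remain. First, when $p$ grows but stays below $\log N$ and $d$ is large, the two sides of Theorem 2.1 can differ by a factor of order $\sqrt{\log p}$. Second, smoothed attention is evaluated by sampling, while direct evaluation of square-root attention takes $O(N^3)$ operations. An optimal mechanism with exact quadratic-time evaluation would be preferable to both. Third, our results are theoretical, and we have not measured how these layers perform in trained models.

# Appendix

## A Proof of Theorem 3.1(b)

We use the first $mb$ coordinates, divided into $b$ blocks of size $m$. Let $h=8R/(m\sqrt{mb})$. At each site $a\in\{-m,\dots,m\}^{mb}$, place $4m^2$ tokens with key $ha$. All keys have norm at most $8R$. Repeat and pad as in Section 3.1, call the resulting key matrix $X$, and put $Y=S(X)X$.

**Lemma A.1.** *Let $\varepsilon\in\mathbb R^d$ have entries $\pm1$ on one block and $0$ elsewhere. Then*
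$$\|Y\varepsilon\|_*\le2m^{5/2}Lh^2.$$

*Proof.* Start with $2m^2$ tokens of value $+1$ and $2m^2$ tokens of value $-1$ at every site. This configuration has slope $0$. Define
$$\Phi(t)=\frac{m(m+1)-t(t+1)}2,\qquad t=-m-1,\dots,m.$$
These numbers are integers in $[0,m^2]$, and they satisfy
$$\Phi(m)=\Phi(-m-1)=0,\qquad \Phi(t-1)-\Phi(t)=t.$$

Process the coordinates $l$ of the block one at a time. In round $l$, simultaneously from every site $a$:

- move $\Phi(\varepsilon_la_l)$ positive tokens to $a+\varepsilon_le_l$;
- move $\Phi(-\varepsilon_la_l)$ negative tokens to $a-\varepsilon_le_l$.

No token leaves the grid, since $\Phi(m)=0$. In this round, the number of positive tokens at $a$ changes by $\varepsilon_la_l$ and the number of negative tokens by $-\varepsilon_la_l$. Before any round, each count is therefore at least $2m^2-m\cdot m=m^2$, so the moves are possible.

After all $m$ rounds, site $a$ holds $2m^2\pm\langle\varepsilon,a\rangle$ tokens of value $\pm1$. The total at each site is still $4m^2$. We may thus label the tokens so that their *final* key matrix is $X$. Let $V$ be their values and $X'$ their initial keys.

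Then $(X,V)$ has slope $\varepsilon/(2m^2h)$ and $(X',V)$ has slope $0$. Each token moved by at most one step in each of $m$ coordinates, so $\|X-X'\|_*\le h\sqrt m$. The first inequality in (3) proves the lemma. ∎

The matrix $Y$ is the same for every $\varepsilon$. For a block $\mathcal B$, we have $\sum_{l\in\mathcal B}|y_{il}|=\max_\varepsilon\langle\varepsilon,y_i\rangle$, where the maximum is over the $2^m$ sign vectors on that block. Write $\operatorname{avg}$ for the average over non-padding tokens. Since $m\le p$,
$$\operatorname{avg}_i\sum_{l\in\mathcal B}|y_{il}|\le2^{m/p}\max_\varepsilon\|Y\varepsilon\|_*\le4m^{5/2}Lh^2. \tag{11}$$

On the other hand, the average of $|t|$ over $\{-m,\dots,m\}$ is at least $m/2$, so
$$\operatorname{avg}_i\sum_{l\le mb}|x_{il}|\ge\frac{hm^2b}2.$$
By Cauchy–Schwarz and the second inequality in (3),
$$\operatorname{avg}_i\sum_{l\le mb}|x_{il}-y_{il}|\le2R\sqrt{mb}=\frac{hm^2b}4.$$
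Summing (11) over the $b$ blocks now gives $hm^2b/4\le4bm^{5/2}Lh^2$. Hence $Lh\ge1/(16\sqrt m)$, which is $LR\ge m\sqrt b/128$. ∎

## B Proof of Theorem 3.3

**Lemma B.1** (Araki and Yamagami, 1981). *For complex matrices $A,A'$ of the same size,*
$$\big\|(A^*A)^{1/2}-(A'^*A')^{1/2}\big\|_F^2\le2\|A-A'\|_F^2.$$

The lemma also applies to linear maps $\mathbb C^N\to L^2(\mathbb R^d)$, because two such maps have a finite-dimensional joint range. Let $A$ have columns $\sqrt{\varphi_j}$. Then $A^*A=\Gamma$.

*Lipschitz constant.* Let primes denote the objects built from $X'$. We have
$$\big\|\sqrt{\varphi_j}-\sqrt{\varphi'_j}\big\|_{L^2}^2=2\big(1-e^{-|x_j-x_j'|^2/8}\big)\le\tfrac14|x_j-x'_j|^2.$$
Lemma B.1 therefore gives $\|B-B'\|_F^2\le\frac12\|X-X'\|_F^2$. The rows $B_i$ and $B'_i$ are unit vectors, so for $|v_j|\le1$,
$$\Big|\sum_j(S_{ij}-S'_{ij})v_j\Big|\le\sum_j|B_{ij}-B'_{ij}|\,|B_{ij}+B'_{ij}|\le2|B_i-B'_i|.$$
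Squaring and summing over $i$ gives $L_2\le\sqrt2$.

*Retrieval error.* Fix a coordinate $l$, and let $\mu$ be as in Section 3.2. For real $t$, let $A_t$ have columns
$$z\mapsto e^{\mathrm it(x_{jl}-\mu_l(z))}\sqrt{\varphi_j(z)}.$$
Let $D_t$ be the unitary matrix $\operatorname{diag}(e^{\mathrm itx_{jl}})_j$. The phase involving $\mu_l$ cancels in inner products, so $A_t^*A_t=D_t^*\Gamma D_t$. The square root of this matrix is $D_t^*BD_t$. Applying Lemma B.1 to $A_t$ and $A$ yields
$$\sum_{i,j}B_{ij}^2\big|e^{\mathrm it(x_{jl}-x_{il})}-1\big|^2\le2t^2\sum_j\int\varphi_j\,(x_{jl}-\mu_l)^2.$$
Divide by $Nt^2$, let $t\to0$, and sum over $l$. With $I,I',Z$ as in Section 3.2, we obtain
$$\frac1N\sum_{i,j}B_{ij}^2|x_i-x_j|^2\le2\,\mathbb E|x_I-\mu(Z)|^2=\mathbb E|x_I-x_{I'}|^2.$$
By (8) and (9), this is at most $\min\{2d,8\log N\}$. By Jensen's inequality, the left-hand side bounds $\|SX-X\|_2^2$. ∎

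## C Proof of Theorem 3.4

### C.1 The Jacobian

We have $f_i(X)=\mathbb E\,\mu(x_i+G)$ and $\mu(z)=z+\nabla\log\rho(z)$. At fixed $z$, it follows that $\partial_U\mu=\nabla\bar s$. The functions involved and their derivatives grow at most polynomially. We may therefore differentiate under the expectation and use Gaussian integration by parts, which gives
$$(J_fU)_i=C_iu_i+(TU)_i,$$
where
$$C_i=\mathbb E\,\nabla\mu(x_i+G),\qquad (TU)_i=\mathbb E\big[G\,\bar s(x_i+G)\big].$$

The matrix $\nabla\mu(z)$ is the covariance of the keys under the probabilities $P_j(z)$. Hence each $C_i$ is symmetric and positive semi-definite.

Write $\bar s_U$ to show the dependence of $\bar s$ on $U$. For two directions $U,W$,
$$\langle W,TU\rangle=\sum_i\int\varphi_i\,\langle w_i,z-x_i\rangle\,\bar s_U=\int\rho\,\bar s_W\,\bar s_U.$$
Thus $T$ is symmetric and positive semi-definite, and so is $J_f$. By Jensen's inequality,
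$$\langle U,TU\rangle\le\sum_j\int\varphi_js_j^2=\|U\|_F^2.$$
Consequently,
$$\max_i\|C_i\|_{\rm op}\le\|J_f\|_{\rm op}\le1+\max_i\|C_i\|_{\rm op}. \tag{12}$$

### C.2 Upper bound

Fix $i$ and a unit vector $\theta$, and condition on $I=i$. Put $\gamma=\langle\theta,G\rangle$ and $\xi=\langle\theta,Z-x_{I'}\rangle$. Integration by parts gives
$$\theta^\top C_i\theta=\mathbb E\big[\gamma\,\langle\theta,\mu(Z)-x_i\rangle\big]=1-\mathbb E[\gamma\xi]. \tag{13}$$

The conditional density of $(I',Z)$ at $(j,z)$ is $\varphi_i\varphi_j/\rho\le\varphi_j$. So for $a=\sqrt{2\log N}$,
$$\mathbb E(|\xi|-a)_+^2\le N\,\mathbb E(|\gamma|-a)_+^2=\frac{2N}{\sqrt{2\pi}}\int_0^\infty y^2e^{-(a+y)^2/2}\,dy\le Ne^{-a^2/2}=1.$$
Since $|\xi|\le a+(|\xi|-a)_+$, Cauchy–Schwarz gives
$$|\mathbb E[\gamma\xi]|\le a\,\mathbb E|\gamma|+1=2\sqrt{(\log N)/\pi}+1.$$
With (12) and (13), this proves $\mathrm{Lip}_2(f)\le3+2\sqrt{(\log N)/\pi}$.

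### C.3 Lower bound

For $N\le3$ the claimed lower bound is negative, so assume $N\ge4$. Let $M=\lfloor(N-1)/2\rfloor$ and $n_0=N-2M\in\{1,2\}$. Place $M$ keys at each of $\pm r\theta$ and the last $n_0$ keys at the origin, where
$$r^2=2\log(2M/n_0)\ge2\log(N/4).$$
For $t=\langle\theta,z\rangle$, this choice of $r$ gives
$$\langle\theta,\mu(z)\rangle=\frac{r\sinh(rt)}{1+\cosh(rt)}=r\tanh(rt/2).$$
For $y\ge0$ we have $y\tanh(y/2)\ge y-2ye^{-y}\ge y-1$. So (13) yields
$$\theta^\top C_N\theta\ge r\sqrt{2/\pi}-1\ge2\sqrt{\frac{\log N}\pi}-2\sqrt{\frac{\log4}\pi}-1\ge2\sqrt{\frac{\log N}\pi}-3.$$
The first inequality in (12) completes the proof. ∎

## D The Case with Causal Masking

Let $P^i_j=\varphi_j/\sum_{k\le i}\varphi_k$ for $j\le i$, and $P^i_j=0$ otherwise. Causal smoothed attention has weights $S_{ij}=\int\varphi_iP^i_j$.

**Theorem D.1.** *Causal smoothed attention has $\|S\|_{\rm op}\le2$. For $p=2$, it satisfies (1) with $L=5$ and (2) with $R=\min\{2\sqrt d,\sqrt{8\log N}\}$. The map $f(X)=S(X)X$ satisfies*
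$$\big|\mathrm{Lip}_2(f)-2\sqrt{(\log N)/\pi}\big|\le4.$$

*Proof.* The weighted Hardy inequality (Copson, 1928) states that for $\lambda_j>0$ and $a_j\ge0$,
$$\sum_i\lambda_i\Big(\frac{\sum_{j\le i}\lambda_ja_j}{\sum_{j\le i}\lambda_j}\Big)^2\le4\sum_j\lambda_ja_j^2.$$
For nonnegative functions $a_j(z)$, put $\bar a^i=\sum_jP^i_ja_j$. Apply the inequality with $\lambda_j=\varphi_j(z)$ and integrate. Together with Jensen's inequality, this gives
$$\sum_i\Big(\int\varphi_i\bar a^i\Big)^2\le\sum_i\int\varphi_i(\bar a^i)^2\le4\sum_j\int\varphi_ja_j^2. \tag{14}$$

Taking $a_j=|v_j|$ gives $\|S\|_{\rm op}\le2$.

Since $f_i-x_i=\int\varphi_i\sum_jP^i_j(x_j-z)$, taking $a_j=|z-x_j|$ gives $R\le2\sqrt d$. Bound (8) also still holds, because the denominator in row $i$ contains both $\varphi_i$ and $\varphi_j$ for $j\le i$.

As in (7), the derivative of output $i$ has norm at most $\int\varphi_i(|s_i|+2\bar a^i)$, where $a_j=|s_j|$. Hence (14) gives $L\le1+2\cdot2=5$.

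Finally, the decomposition $(J_fU)_i=C_iu_i+(TU)_i$ of Appendix C holds with row $i$ built from the first $i$ keys. The bound $\|C_i\|_{\rm op}\le2+2\sqrt{(\log N)/\pi}$ is unchanged. With $a_j=|s_j|$, Cauchy–Schwarz in each unit direction gives $|(TU)_i|^2\le\int\varphi_i(\bar a^i)^2$. Thus $\|T\|_{\rm op}\le2$ by (14), which proves the upper bound on $\mathrm{Lip}_2(f)$.

The last token sees every key, so the last diagonal block of $J_f$ is the same as without masking. That block dominates $C_N$, and Appendix C.3 gives the lower bound. ∎
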